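\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title{A short proof of the stochastic representation of generalized FGM copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blier-Wong, Cossette, Legros and Marceau construct generalized Farlie-Gumbel-Morgenstern (GFGM) copulas from a Bernoulli random vector with success probabilities in $(0,1)$ and from independent uniform random variables. We give a short proof of their representation theorem, for every dimension and every dependence structure of the Bernoulli vector. Each component of their random vector is the abscissa of a uniformly distributed point of the unit square, and its Bernoulli variable tells on which side of a power curve the point lies. This shows that the margins are uniform. The expression of the copula then follows, because a function of a Bernoulli variable is determined by its mean and its value at zero. The proof uses no transform and evaluates no integral. The same reasoning also shortens the derivation of the multivariate Spearman's rho and Kendall's tau of these copulas.
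\end{abstract}

\noindent\textbf{Keywords: Generalized FGM copulas, multivariate Bernoulli distributions, stochastic representation, change of variables, Kendall's tau}

\section{Introduction}\label{sec:intro}

The Farlie-Gumbel-Morgenstern (FGM) copula, which goes back to \cite{morgenstern,gumbel,farlie}, is one of the most tractable models of weak dependence. It is the case $b=1$ of the Huang-Kotz family \cite{huang},
$$C(u,v)=uv\left(1+\theta(1-u^b)(1-v^b)\right),\quad (u,v)\in[0,1]^2,$$
where $b>0$ and $\theta$ lies in an interval that depends on $b$. Similar expressions are easy to write in $d$ variables, but it is then harder to decide which parameters give a copula.

Stochastic representations remove this difficulty. The authors of \cite{bcm} describe every $d$-variate FGM copula through a symmetric Bernoulli random vector. The authors of \cite{bclm} allow any Bernoulli random vector $\bs I$ with means $p_1,\dots,p_d\in(0,1)$ and set
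\begin{equation}\label{eq:rep}
U_m=U_{0,m}^{1-p_m}\,U_{1,m}^{I_m},\quad m\in\{1,\dots,d\},
\end{equation}
where the $U_{0,m}$ and $U_{1,m}$ are standard uniform random variables (rvs), independent of one another and of $\bs I$. Their main result \cite[Theorem 2]{bclm} states that the cumulative distribution function (cdf) of $(U_1,\dots,U_d)$ is a copula and gives its expression. These are the generalized FGM (GFGM) copulas.

The proof in \cite{bclm} rests on two computations. The first uses Laplace-Stieltjes transforms to show that a certain Coxian-2 distribution is exponential; the probability integral transform then gives uniform margins. This identity for exponential rvs is classical in time series and simulation, see \cite{gaver,lawrance} and \cite[Section 2.2]{cufaro}. The second computation obtains the cdf of $U_m$ given $I_m=1$ from an integral split into two ranges. The conditional cdfs are finally multiplied and rearranged.

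The later works that we know of do not replace this derivation. The authors of \cite{cmms} take both conditional cdfs from \cite{bclm} in the proof of their Theorem 3.1. The author of \cite{sarmanov} extends the construction to Sarmanov copulas, starting from two given cdfs whose mixture is uniform, called a calibrated pair. This shows quickly that the GFGM expression is a copula. To connect it with \eqref{eq:rep}, however, one still needs the distribution of $U_{0,m}^{1-p_m}U_{1,m}$, which Example 2 of that paper states without derivation.

Our aim is to prove the full theorem with neither computation. We pair $U_0^{1-p}U_1^I$ with its mirror image $U_0^pU_1^{1-I}$. Two constant Jacobians show that the pair is uniform on the unit square, and uniformity of the first coordinate forces the conditional cdfs. We do not claim the distribution of this pair as a new fact. On a logarithmic scale, it is the classical description of two independent exponential rvs by their minimum and their difference, see \cite{ferguson}. Likewise, the linear relation that we solve is the calibration condition of \cite[Definition 1]{sarmanov}, and the final conditioning on $\bs I$ is as in \cite{bclm}. Our contribution is the resulting proof.

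Section \ref{sec:prelim} sets the notation and establishes the two facts that we need. Section \ref{sec:main} proves the theorem, compares the proof with the original one, and applies the same reasoning to measures of association. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vectors are written in bold and have dimension $d\geq 2$. Inequalities between vectors hold in each component. Standard uniform rvs take their values in $(0,1)$, and a copula is the cdf, on $[0,1]^d$, of a vector of such rvs.

We use the change-of-variables formula in the following form. Let $\phi$ be a continuously differentiable bijection from $(0,1)^2$ onto an open set $R$, whose Jacobian determinant has constant absolute value $c>0$. Then $\phi$ sends a uniform point of the square to a point with density $1/c$ on $R$.

\subsection{Two facts about a single margin}

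Let $I$ be a Bernoulli rv with mean $p\in(0,1)$. Any function $g:\{0,1\}\to\mathbb R$ has the form $g(i)=g(0)+\beta i$, and $E[g(I)]=g(0)+\beta p$ determines $\beta$. Hence
\begin{equation}\label{eq:affine}
g(I)=g(0)-I\,\frac{g(0)-E[g(I)]}{p}.
\end{equation}

The second fact is illustrated in Figure \ref{fig:square}.

\begin{lemma}\label{lem:square}
Let $U_0$ and $U_1$ be standard uniform rvs such that $U_0$, $U_1$ and $I$ are independent. Then
$$(U,V)=\left(U_0^{1-p}U_1^{I},\;U_0^{p}U_1^{1-I}\right)$$
is uniformly distributed on $(0,1)^2$. In particular, $U$ is standard uniform.
\end{lemma}

\begin{proof}
The strictly increasing curve $x\mapsto(x^{1-p},x^p)$ joins $(0,0)$ to $(1,1)$ and cuts the open square into an upper part $R_1$ and a lower part $R_0$. Each point of $R_1$ lies directly to the left of exactly one point of the curve, and each point of $R_0$ lies directly below exactly one. Thus
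$$\phi_1(x,y)=(x^{1-p}y,\;x^p)\qquad\text{and}\qquad\phi_0(x,y)=(x^{1-p},\;x^py)$$
are bijections from $(0,1)^2$ onto $R_1$ and $R_0$. Their Jacobian determinants have absolute values
$$x^{1-p}\cdot px^{p-1}=p\qquad\text{and}\qquad(1-p)x^{-p}\cdot x^p=1-p,$$
which are $\Pr(I=1)$ and $\Pr(I=0)$. Therefore $(U,V)=\phi_I(U_0,U_1)$ has density $p/p=1$ on $R_1$ and $(1-p)/(1-p)=1$ on $R_0$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=5]
\fill[gray!15] (0,0) -- plot[domain=0:1,samples=60] ({\x*\x},{\x}) -- (0,1) -- cycle;
\draw (0,0) rectangle (1,1);
\draw[thick] plot[domain=0:1,samples=60] ({\x*\x},{\x});
\draw[dashed] (0,0.7) -- (0.49,0.7) -- (0.49,0);
\fill (0.49,0.7) circle (0.01);
\fill (0.196,0.7) circle (0.01);
\fill (0.49,0.28) circle (0.01);
\node[left] at (0,0.7) {$x^p$};
\node[below] at (0.49,0) {$x^{1-p}$};
\node[above] at (0.196,0.7) {$\phi_1(x,y)$};
\node[right] at (0.49,0.28) {$\phi_0(x,y)$};
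\node at (0.5,0.91) {$R_1$};
\node at (0.85,0.6) {$R_0$};
\end{tikzpicture}
\caption{The maps of Lemma \ref{lem:square} for $p=1/3$. The rv $U_0$ selects a point of the curve, $I$ selects one of the two dashed segments, and $U_1$ selects a point of that segment.}
\label{fig:square}
\end{figure}

\section{The GFGM copula}\label{sec:main}

\subsection{Representation}

Let $\bs I$ be any random vector in $\{0,1\}^d$ with $\Pr(I_m=1)=p_m\in(0,1)$ for each $m$. Let $U_{0,1},\dots,U_{0,d},U_{1,1},\dots,U_{1,d}$ be independent standard uniform rvs, independent of $\bs I$, and define $\bs U$ by \eqref{eq:rep}. The following result is Theorem 2 of \cite{bclm}.

\begin{theorem}\label{thm:main}
The cdf of $\bs U$ is a copula, and it is given by
\begin{equation}\label{eq:copula}
C(\bs u)=E\left[\prod_{m=1}^d\left(u_m^{1/(1-p_m)}-I_m\,\frac{u_m^{1/(1-p_m)}-u_m}{p_m}\right)\right],\quad\bs u\in[0,1]^d.
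\end{equation}
\end{theorem}

\begin{proof}
Each $U_m$ is uniform by Lemma \ref{lem:square}, so the cdf of $\bs U$ is a copula. Fix $\bs u$ and put $g_m(i)=\Pr(U_{0,m}^{1-p_m}U_{1,m}^{i}\leq u_m)$. The pairs $(U_{0,m},U_{1,m})$ are independent of one another and of $\bs I$, so
$$\Pr(\bs U\leq\bs u)=E\left[\prod_{m=1}^d g_m(I_m)\right].$$
Now $g_m(0)=u_m^{1/(1-p_m)}$ and $E[g_m(I_m)]=\Pr(U_m\leq u_m)=u_m$. By \eqref{eq:affine}, $g_m(I_m)$ is the $m$th factor in \eqref{eq:copula}.
\end{proof}

The proof of the main theorem is now complete. We next recover the algebraic form of the copula, which is Corollary 1 of \cite{bclm}.

\begin{corollary}\label{cor:natural}
For $\bs u\in[0,1]^d$, we have
$$C(\bs u)=\left(\prod_{m=1}^d u_m\right)\left(1+\sum_{\substack{S\subseteq\{1,\dots,d\}\\ |S|\geq2}}E\left[\prod_{m\in S}\frac{I_m-p_m}{p_m}\right]\prod_{m\in S}\left(1-u_m^{p_m/(1-p_m)}\right)\right).$$
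\end{corollary}

\begin{proof}
The $m$th factor in \eqref{eq:copula} equals
$$u_m\left(1+\frac{I_m-p_m}{p_m}\left(1-u_m^{p_m/(1-p_m)}\right)\right).$$
Expand the product and take expectations. The terms with $|S|=1$ vanish since $E[I_m]=p_m$.
\end{proof}

\begin{remark}
We relate the argument to earlier work.
\begin{enumerate}
\item The proof in \cite{bclm} can itself be shortened. Averaging its two conditional cdfs shows that the margins are uniform, so the transform may be dropped. This shortened proof must still evaluate
$$\int_0^1\min\left\{1,(u/v)^{1/(1-p)}\right\}\diff v$$
by splitting the range, taking an antiderivative and collecting terms. It must then check the margins and rearrange the product. In our proof, the only calculus is the differentiation of $x^p$ and $x^{1-p}$, and it does not involve the threshold $u$. The case $I_m=1$ needs no separate evaluation, and \eqref{eq:affine} gives each factor in its final form. In exchange, we introduce the coordinate $V$ and change variables in the plane.

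\item The Coxian-2 identity of \cite[Proposition 1]{bclm} becomes a consequence. Indeed,
$$-\log U_m=(1-p_m)(-\log U_{0,m})+I_m(-\log U_{1,m}).$$
The right-hand side has the Coxian-2 distribution considered there, and the left-hand side is standard exponential by Lemma \ref{lem:square}.

\item In Lemma \ref{lem:square}, the rvs $A=-(\log U)/(1-p)$ and $B=-(\log V)/p$ are independent and exponential. Their minimum is $-\log U_0$, and their difference is a function of $(I,U_1)$. This is the link with the independence property studied in \cite{ferguson}.

\item For $p=1/2$, the curve is the diagonal, and $I=1$ exactly when $U<V$. The conditional distributions of $U$ given $I=1$ and $I=0$ are then those of the minimum and the maximum of two independent uniform rvs. This is the description of FGM copulas by order statistics found in \cite{baker,aggregation}.
\end{enumerate}
\end{remark}

\subsection{Association measures}

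Let $\kappa_d=(d+1)/(2^d-d-1)$. The multivariate versions of Spearman's rho and Kendall's tau in \cite{nelsen} are
$$\rho^{cL}=\kappa_d\left(2^d\int C(\bs u)\diff\bs u-1\right),\qquad
\rho^{cU}=\kappa_d\left(2^d\int u_1\cdots u_d\diff C(\bs u)-1\right),$$
$$\rho^c=\frac{\rho^{cL}+\rho^{cU}}{2},\qquad
\tau=\frac{1}{2^{d-1}-1}\left(2^d\int C(\bs u)\diff C(\bs u)-1\right),$$
with all integrals over $[0,1]^d$. Proposition 2 of \cite{bclm} evaluates them by differentiating \eqref{eq:copula} and integrating term by term. We obtain equivalent expressions from the uniform margins and the single moment $E[U_0^{1-p}]=1/(2-p)$.

\begin{proposition}\label{prop:association}
Let $C$ be the copula of Theorem \ref{thm:main} and let $\bs I'$ be an independent copy of $\bs I$. Then
\begin{align*}
\rho^{cL}&=\kappa_d\left(E\left[\prod_{m=1}^d\left(1+\frac{I_m-p_m}{2-p_m}\right)\right]-1\right),\\
\rho^{cU}&=\kappa_d\left(E\left[\prod_{m=1}^d\left(1-\frac{I_m-p_m}{2-p_m}\right)\right]-1\right),\\
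\tau&=\frac{1}{2^{d-1}-1}\left(E\left[\prod_{m=1}^d\left(1+\frac{I_m-I_m'}{2-p_m}\right)\right]-1\right).
\end{align*}
\end{proposition}

\begin{proof}
Let $(\bs I',\bs U')$ be an independent copy of $(\bs I,\bs U)$. By Fubini's theorem, the three integrals in the definitions are $E[\prod_m(1-U_m)]$, $E[\prod_m U_m]$ and $\Pr(\bs U\leq\bs U')$. Given $(\bs I,\bs I')$, the pairs $(U_m,U_m')$ are independent, and the distribution of the $m$th pair depends only on $(I_m,I_m')$. It therefore suffices to find one factor in each product, and we drop the index $m$.

The function $i\mapsto E[U\mid I=i]$ has value $1/(2-p)$ at zero and mean $1/2$. By \eqref{eq:affine},
$$2E[U\mid I]=1-\frac{I-p}{2-p},\qquad 2E[1-U\mid I]=1+\frac{I-p}{2-p}.$$
This gives $\rho^{cU}$ and $\rho^{cL}$.

For $\tau$, put $h(i,j)=\Pr(U\leq U'\mid I=i,I'=j)$. Ties have probability zero, so $h(i,j)+h(j,i)=1$. On $\{0,1\}^2$, this forces $h(i,j)=1/2+\gamma(i-j)$ for some constant $\gamma$. Since $U$ is uniform and independent of $(I',U')$,
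$$\frac12+\gamma p=\Pr(U\leq U'\mid I'=0)=E[U'\mid I'=0]=\frac{1}{2-p}.$$
Hence $2\gamma=1/(2-p)$ and $2h(I,I')=1+(I-I')/(2-p)$, which gives $\tau$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved the representation theorem of \cite{bclm} under its original assumptions. A power curve cuts the unit square into two parts, and each part is an image of the square under a map whose Jacobian equals, in absolute value, the probability of choosing that part. This makes the margins uniform. Since a Bernoulli rv takes only two values, uniform margins and the case $I_m=0$ then determine the copula, as well as its Spearman's rho and Kendall's tau, in terms of the distribution of $\bs I$.

\end{document}
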